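# The union bound in quantum data analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each of $m$ observables is concentrated to within $O(1)$ of its mean in an unknown state $\rho$. If the observables commute, a union bound estimates all $m$ means from one copy of $\rho$, to within $O(\sqrt{\log(m/\delta)})$ and with failure probability $\delta$. We show that for general observables the optimal accuracy is $\Theta((m/\delta)^{1/3})$, independent of the dimension.

The upper bound comes from a sharp tail version of the Barnum–Knill theorem. It implies that, for every $p<3$, the pretty good measurement has nearly optimal $p$th-moment error for all parameters of an ensemble at once. For $p>3$ no measurement has this property, even with just two parameters.

## 1 Introduction

A classical data set can be read as often as one likes. If each of $m$ quantities has an estimator that fails with probability at most $\delta/m$, we may run all $m$ estimators on the same data, and with probability $1-\delta$ none of them fails. This argument assumes nothing about where the data came from. Applied to independent draws, it shows that $O((\log m)/\epsilon^2)$ samples answer $m$ statistical queries to accuracy $\epsilon$.

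For quantum data the $m$ estimators are measurements, and they may be incompatible. One case is well understood: if each measurement has a single outcome that is almost certain, Gao's quantum union bound [Gao15, OV22] lets us perform them all in sequence. An estimator is different. It is almost certain to land in some *interval*, but its outcome within that interval is random, and learning the outcome disturbs the state.

This is the central difficulty of Shadow Tomography [Aar20], where one estimates $m$ bounded observables to accuracy $\epsilon$ from $n$ copies of a $d$-dimensional state. Bădescu and O'Donnell [BO24] treated it as a question about reusing data, likened it to classical Adaptive Data Analysis, and obtained $n=\widetilde O((\log^2 m)(\log d)/\epsilon^4)$. This has since been improved to
$$
n=O\Big(\min\Big\{\frac{\log m\,\sqrt{\log d}}{\epsilon^3},\ \frac{\log^2 m}{\epsilon^2}\Big\}\Big).
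$$
The first bound is from [COPW26] and the second is from [JHL26, GPSTW26]. All of these algorithms rely on the data consisting of many independent copies.

We ask the more basic question: *what is the union bound for estimation, on arbitrary quantum data?* For mean squared error, incompatibility costs at most a factor of $2$. This was shown by Mishra, Lami, and Wilde [MLW26], extending the theorem of Barnum and Knill [BK02] on the pretty good measurement (PGM). A union bound needs control of tails, however. Grewal et al. [GPSTW26] show that the PGM can have polynomial tails, and they point out that the cost of noncommutativity for higher moments may differ from its cost for variances. We determine the worst-case tail, both for the PGM and for the best possible measurement.

### 1.1 Our work

#### 1.1.1 Joint Estimation

Given observables $A_1,\dots,A_m$, call a state $\rho$ *concentrated* if, for each $i$, the outcome $\boldsymbol a_i$ of measuring $A_i$ on $\rho$ satisfies
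$$
\Pr\big[\,|\boldsymbol a_i-\operatorname{tr}(\rho A_i)|>r\,\big]\le 2e^{-r^2/2}\qquad\text{for all } r\ge0 .
$$

**Joint Estimation problem.** *Given:*

1. *An accuracy $R\ge1$ and a parameter $0<\delta\le\frac12$.*
2. *A list of $d$-dimensional observables $A_1,\dots,A_m$, of arbitrary norm.*
3. *One copy of an unknown concentrated state $\rho$.*

*Output $z_1,\dots,z_m$ such that, with probability at least $1-\delta$, we have $|z_i-\operatorname{tr}(\rho A_i)|\le R$ for all $i$.*

Here $\rho$ stands for the entire data set. Shadow Tomography is the special case in which $\rho$ is an $n$-fold tensor power, each $A_i$ is $\sqrt n$ times an empirical mean, and $R=\epsilon\sqrt n$.

For commuting observables, $R=\sqrt{2\ln(2m/\delta)}$ is achievable. In general, the variance bound of [MLW26] together with the minimax theorem gives $R=O(\sqrt{m/\delta})$. The truth lies strictly between the two.

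**Theorem 1.1.**

1. *For every list of $m$ observables, Joint Estimation can be solved with $R=O((m/\delta)^{1/3})$.*
2. *For every $m\ge2$ and $R\ge1$, there are $m$ observables and a distribution on concentrated pure states on which every measurement succeeds with probability at most $\exp(-\Omega(m/R^3))$. On these states each $\boldsymbol a_i$ is within $1$ of its mean with certainty.*

Thus the optimal accuracy is $\Theta((m/\delta)^{1/3})$, in both $m$ and $\delta$.

The algorithm in part 1 must see the whole list first. In Appendix A we show that if the observables arrive one at a time, as in [BO24], the optimal accuracy at constant $\delta$ is $\Theta(\sqrt m)$, even when the list is not chosen adaptively.

#### 1.1.2 Tails of the matrix absolute value

The upper bound rests on a fact of matrix analysis. Fix a Hermitian matrix $F$, which we think of as a position operator, and let $P_a$ project onto its eigenspace for the eigenvalue $a$. For a matrix $X$, define
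$$
\operatorname{Tail}_X(r)=\sum_{|a-b|>r}\|P_aXP_b\|_2^2 .
$$
This is the squared Frobenius norm of the part of $X$ at distance more than $r$ from the diagonal.

**Theorem 1.2.** *For all Hermitian $D,F$ and all $R>0$,*
$$
\operatorname{Tail}_{|D|}(R)^{1/3}\le\frac{150}{R}\int_0^R\operatorname{Tail}_D(r)^{1/3}\,dr .
$$

When $D$ is a convolution operator, the corresponding statement compares the Fourier tail of a function $u$ with that of $|u|$. The exponent is familiar in that commutative setting: Bourdaud and Meyer [BM91] and Oswald [Osw92] showed that $u\mapsto|u|$ is bounded on the Sobolev space $H^s$ for $0<s<3/2$. Theorem 1.2 is a noncommutative counterpart. A general matrix has no zero set to analyze, so our proof counts singular values of the resolvent instead.

#### 1.1.3 Applications: the pretty good measurement and higher moments

Draw a label $\boldsymbol x$ from a known finite distribution, and suppose we receive the state $\rho_{\boldsymbol x}$. A *parameter* is a real function $f$ of the label. An *estimator* is a measurement with finitely many real outcomes; write $\boldsymbol z$ for its outcome. The PGM outputs a label $\boldsymbol y$, and hence an estimate $f(\boldsymbol y)$ of every parameter at once.

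**Theorem 1.3.** *For every ensemble, parameter $f$, estimator $\boldsymbol z$, and $R>0$,*
$$
\Pr\big[|f(\boldsymbol y)-f(\boldsymbol x)|>R\big]\le\Big(\frac{200}{R}\int_0^R\Pr\big[|\boldsymbol z-f(\boldsymbol x)|>r\big]^{1/3}dr\Big)^3 .
$$

For the PGM on $n$ independent copies, this gives error probability $O((n\epsilon^2)^{-3/2})$ per observable (Corollary 5.1), improving the bound $2/(n\epsilon^2)$ in [GPSTW26]. It also locates the moment at which incompatibility starts to matter.

**Theorem 1.4.**

1. *Let $0<p<3$. For every ensemble, parameter $f$, and estimator $\boldsymbol z$,*
$$
\mathbf E\,|f(\boldsymbol y)-f(\boldsymbol x)|^p\le\Big(\frac{600}{3-p}\Big)^3\,\mathbf E\,|\boldsymbol z-f(\boldsymbol x)|^p .
$$
2. *Let $p>3$ and $C>0$. There is an ensemble with two parameters $f_1,f_2$, each having an estimator whose error is always at most $1$, such that every joint measurement $(\boldsymbol z_1,\boldsymbol z_2)$ has*
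$$
\mathbf E\,|\boldsymbol z_1-f_1(\boldsymbol x)|^p+\mathbf E\,|\boldsymbol z_2-f_2(\boldsymbol x)|^p>C .
$$

The case $p=2$ of part 1 is the theorem of [MLW26], with a worse constant. We leave $p=3$ open.

We do not settle whether Shadow Tomography is possible with $O((\log m)/\epsilon^2)$ copies. Our lower bound concerns a single data set, and our hard instance becomes easy given a second, independent copy of it. What Theorem 1.1 shows is that the classical argument has no quantum analogue. A method that uses only the concentration of each empirical mean can achieve $n=O(m^{2/3}/\epsilon^2)$ and cannot do better.

## 2 Preliminaries

### 2.1 Singular values

We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\#(X,t)$ is the number of them that exceed $t$. Thus
$$
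\int_0^\infty \#(X,t)\,2t\,dt=\|X\|_2^2. \tag{1}
$$

We use two standard facts [Bha97]. First, $\sum_{j\le k}\sigma_j(\cdot)$ is a norm for each $k$. Second, if $c_1\ge c_2\ge\cdots\ge0$ and $\sum_{j\le k}\sigma_j(X)\le\sum_{j\le k}c_j$ for all $k$, then $\|X\|_2^2\le\sum_jc_j^2$.

We also need the following well-known inequality (see [AY81]).

**Lemma 2.1.** *For Hermitian $D,D'$, we have $\big\||D|-|D'|\big\|_2\le\|D-D'\|_2$.*

*Proof.* Let $D=\sum\lambda\Pi_\lambda$ and $D'=\sum\mu\Pi'_\mu$ be spectral decompositions. The squares of the two sides are $\sum(|\lambda|-|\mu|)^2\operatorname{tr}(\Pi_\lambda\Pi'_\mu)$ and $\sum(\lambda-\mu)^2\operatorname{tr}(\Pi_\lambda\Pi'_\mu)$. Compare them term by term. ∎

### 2.2 Ensembles and measurements

An *ensemble* is a finite list of states $\rho_x$ with probabilities $\pi_x$. Write $\bar\rho=\sum_x\pi_x\rho_x$. The PGM has elements $\bar\rho^{-1/2}\pi_y\rho_y\bar\rho^{-1/2}$, with inverses taken on the support of $\bar\rho$. Hence
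$$
\Pr[\boldsymbol x=x,\ \boldsymbol y=y]=\big\|\sqrt{\pi_y\rho_y}\;\bar\rho^{-1/2}\sqrt{\pi_x\rho_x}\big\|_2^2. \tag{2}
$$
By Naimark's theorem, any measurement with finitely many outcomes becomes projective after an isometric embedding of the states. Such an embedding does not change (2).

Finally, for positive semidefinite matrices $S_c$, semidefinite programming duality [Wat18, Ch. 3] gives
$$
\max_{\text{POVMs }(M_c)}\ \sum_c\operatorname{tr}(M_cS_c)=\min\{\operatorname{tr}Y:\ Y\ge S_c\text{ for all }c\}. \tag{3}
$$

## 3 Tails of the matrix absolute value

This section proves Theorems 1.2 and 1.3. Write $P_{>u}$, $P_{\le u}$, and $P_I$ for the spectral projectors of $F$ on $(u,\infty)$, $(-\infty,u]$, and an interval $I$. Say that $X$ has *bandwidth* $r$ if $\operatorname{Tail}_X(r)=0$.

The idea is easiest to see when $D$ has bandwidth $1$. Consider the block of the resolvent of $D$ that jumps over a slab of width $h$. This block factors through every one of the $h$ cuts in the slab. Averaging over the cuts makes its singular values smaller by a factor of $h$, which gains $h^2$ in the squared norm. Moreover, the number of large singular values is controlled by *one* typical cut rather than by all $h$ of them. This gains the third power.

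Until the proof of Theorem 1.2, fix $h>0$ and a finite sum of Hermitian matrices
$$
D=D_*+\sum_\ell D_\ell,
$$
where $D_*$ commutes with $F$ and each $D_\ell\ne0$ has bandwidth $r_\ell\in(0,h]$. Fix also positive weights $\alpha_\ell$ that sum to $1$. For a cut point $u\in\mathbb R$, define
$$
B_{\ell,u}=[D_\ell,P_{>u}],\qquad Q_{\ell,u}=P_{(u-r_\ell,\,u+r_\ell]},\qquad
\nu_u(t)=\sum_\ell\#\big(B_{\ell,u},\ \alpha_\ell t/r_\ell\big).
$$
The $(a,b)$ block of $B_{\ell,u}$ equals $\pm P_aD_\ell P_b$ if $\min(a,b)\le u<\max(a,b)$, and is zero otherwise. Therefore
$$
B_{\ell,u}=Q_{\ell,u}B_{\ell,u}Q_{\ell,u}\qquad\text{and}\qquad\int_{\mathbb R}\|B_{\ell,u}\|_2^2\,du\le r_\ell\|D_\ell\|_2^2. \tag{4}
$$

For real $s\ne0$, let $G_s=is(D+is)^{-1}$. Then $\|G_s\|\le1$. Since $G_s^{-1}=\mathbb 1+D/(is)$,
$$
P_{>u}G_s-G_sP_{>u}=\frac1{is}\sum_\ell G_sB_{\ell,u}G_s. \tag{5}
$$

**Lemma 3.1.** *Fix $s\neq0$ and $a\in\mathbb R$, and write $Z_c=P_{>c}G_sP_{\le a}$. For all $c\ge a$ and $\lambda,t>0$,*
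$$
\#\Big(Z_{c+2h},\ \frac{4t\lambda}{h|s|}\Big)\le\#(Z_c,\lambda)+\frac2h\int_{c+h}^{c+2h}\nu_u(t)\,du .
$$

*Proof.* Put $\theta=4t\lambda/(h|s|)$ and $k=\#(Z_{c+2h},\theta)-\#(Z_c,\lambda)$. We may assume $k\ge1$.

Take the span of the right singular vectors of $Z_{c+2h}$ with singular value above $\theta$. Intersect it with the orthogonal complement of the right singular vectors of $Z_c$ with singular value above $\lambda$. The intersection contains a $k$-dimensional subspace $V$, and for $v\in V$,
$$
\|Z_{c+2h}v\|\ge\theta\|v\|,\qquad\|Z_cv\|\le\lambda\|v\| .
$$
Let $J$ and $J'$ be isometries from $\mathbb C^k$ onto $V$ and $Z_{c+2h}V$. Then all $k$ singular values of $C=J'^\dagger Z_{c+2h}J$ are at least $\theta$. The matrices
$$
X=G_s^\dagger P_{>c+2h}J',\qquad Y=G_sP_{\le a}J
$$
satisfy $\|X\|_2^2\le k$ and $\|P_{>c}Y\|_2^2\le\lambda^2k$.

Let $u\in[c+h,c+2h]$. Multiply (5) by $J'^\dagger P_{>c+2h}$ on the left and by $P_{\le a}J$ on the right. Since $P_{>c+2h}P_{>u}=P_{>c+2h}$ and $P_{>u}P_{\le a}=0$, we get
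$$
C=\frac1{is}\sum_\ell X^\dagger B_{\ell,u}Y .
$$
The left side does not depend on $u$.

Split the singular value decomposition of each $B_{\ell,u}$ at the threshold $\alpha_\ell t/r_\ell$. By (4), both pieces are supported on the range of $Q_{\ell,u}$. This writes $C=C'_u+C''_u$, where $\operatorname{rank}C'_u\le\nu_u(t)$ and, by Hölder's inequality,
$$
\|C''_u\|_1\le\frac t{|s|}\sum_\ell\frac{\alpha_\ell}{r_\ell}\,\|Q_{\ell,u}X\|_2\,\|Q_{\ell,u}Y\|_2. \tag{6}
$$
On the kernel of $C'_u$, the matrix $C''_u$ agrees with $C$. So $C''_u$ has at least $k-\nu_u(t)$ singular values that are at least $\theta$, and
$$
\|C''_u\|_1\ge\theta\,(k-\nu_u(t)). \tag{7}
$$

Now average over $u$. Because $r_\ell\le h$, we have $\int_{c+h}^{c+2h}Q_{\ell,u}\,du\le2r_\ell P_{>c}$. By Cauchy–Schwarz,
$$
\frac1h\int_{c+h}^{c+2h}\|Q_{\ell,u}X\|_2\|Q_{\ell,u}Y\|_2\,du\le\frac{2r_\ell}h\,\|X\|_2\,\|P_{>c}Y\|_2\le\frac{2r_\ell\lambda k}h .
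$$
Write $\bar\nu$ for the average of $\nu_u(t)$ over $[c+h,c+2h]$. Then (6) and (7) give
$$
\theta(k-\bar\nu)\le\frac{2t\lambda k}{h|s|}=\frac{\theta k}2 .
$$
Hence $k\le2\bar\nu$, which is the claim. ∎

Next we pass from the resolvent to the absolute value. Lemma 3.1 is applied twice so that the integral over $s$ converges.

**Proposition 3.2.** $\displaystyle\operatorname{Tail}_{|D|}(5h)\le\frac{416}{h^3}\Big(\sum_\ell r_\ell\|D_\ell\|_2^{2/3}\Big)^3.$

*Proof.* If there are no terms $D_\ell$, then $|D|$ commutes with $F$ and the tail is zero. Otherwise fix $a$ and put
$$
Z(s)=P_{>a+4h}G_sP_{\le a},\qquad N(t)=\frac2h\int_a^{a+4h}\nu_u(t)\,du .
$$
Apply Lemma 3.1 with $c=a$ and $\lambda=1$, noting that $\#(Z_a,1)=0$. Then apply it with $c=a+2h$ and $\lambda=4t/(h|s|)$. Together these give
$$
\#\big(Z(s),\,(4t/hs)^2\big)\le N(t)\qquad\text{for all } s\ne0,\ t>0 .
$$

The function $N$ is nonincreasing, vanishes for large $t$, and does not depend on $s$. Let $b_j=\sup\{t>0:N(t)\ge j\}$, with $\sup\emptyset=0$. Letting $t$ decrease to $b_j$ yields
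$$
\sigma_j(Z(s))\le\min\{1,(4b_j/hs)^2\},\qquad\text{so}\qquad\int_{\mathbb R}\sigma_j(Z(s))\,ds\le\frac{16b_j}h. \tag{8}
$$

We have $\frac12(G_s+G_{-s})=s^2(D^2+s^2)^{-1}$ and $|D|=\frac2\pi\int_0^\infty D^2(D^2+s^2)^{-1}ds$. Since $P_{>a+4h}P_{\le a}=0$, it follows that
$$
E_a:=P_{>a+4h}\,|D|\,P_{\le a}=-\frac1\pi\int_{\mathbb R}Z(s)\,ds .
$$
By (8) and the triangle inequality, $\sum_{j\le k}\sigma_j(E_a)\le\frac{16}{\pi h}\sum_{j\le k}b_j$ for every $k$. Therefore $\|E_a\|_2^2\le\frac{256}{\pi^2h^2}\sum_jb_j^2$.

At most $N(t)$ of the numbers $b_j$ exceed $t$. So by (1),
$$
\sum_jb_j^2\le\int_0^\infty N(t)\,2t\,dt=\frac2h\sum_\ell\frac{r_\ell^2}{\alpha_\ell^2}\int_a^{a+4h}\|B_{\ell,u}\|_2^2\,du .
$$
Integrating over $a\in\mathbb R$ and using (4),
$$
\int_{\mathbb R}\|E_a\|_2^2\,da\le\frac{2048}{\pi^2h^2}\sum_\ell\frac{r_\ell^3\|D_\ell\|_2^2}{\alpha_\ell^2}.
$$

A block $P_y|D|P_x$ with $y-x>5h$ belongs to $E_a$ for all $a\in[x,y-4h)$, an interval of length more than $h$. As $|D|$ is Hermitian, the left side above is at least $\frac h2\operatorname{Tail}_{|D|}(5h)$. To finish, choose $\alpha_\ell$ proportional to $r_\ell\|D_\ell\|_2^{2/3}$ and note that $4096/\pi^2<416$. ∎

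*Proof of Theorem 1.2.* Now let $D$ be any Hermitian matrix. Put
$$
h=R/5,\qquad I=\frac1h\int_0^h\operatorname{Tail}_D(r)^{1/3}\,dr .
$$
For $\ell\ge0$, let $r_\ell=2^{-\ell}h$, and let $D_\ell$ consist of the blocks $P_aDP_b$ with $r_\ell/2<|a-b|\le r_\ell$. Let $D_*$ consist of the diagonal blocks, and set $D'=D_*+\sum_\ell D_\ell$. Only finitely many terms are nonzero.

Since $\operatorname{Tail}_D$ is nonincreasing,
$$
r_\ell\|D_\ell\|_2^{2/3}\le r_\ell\operatorname{Tail}_D(r_\ell/2)^{1/3}\le4\int_{r_\ell/4}^{r_\ell/2}\operatorname{Tail}_D(r)^{1/3}\,dr .
$$
These quantities sum to at most $4hI$. So Proposition 3.2 gives $\operatorname{Tail}_{|D'|}(R)\le416\cdot64\,I^3$.

Also $\|D-D'\|_2^2=\operatorname{Tail}_D(h)\le I^3$. The map $X\mapsto\operatorname{Tail}_X(R)^{1/2}$ is a seminorm bounded by $\|X\|_2$. By Lemma 2.1,
$$
\operatorname{Tail}_{|D|}(R)\le\big(\sqrt{416\cdot64}+1\big)^2I^3\le(30I)^3 .
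$$
Finally, $30I\le\frac{150}R\int_0^R\operatorname{Tail}_D(r)^{1/3}dr$. ∎

### 3.1 From matrices to measurements

*Proof of Theorem 1.3.* By Naimark's theorem, we may assume that $\boldsymbol z$ is the outcome of measuring an observable $A=\sum_zz\Pi_z$ on the space $\mathcal H$ that carries the states.

Let $\mathcal K=\bigoplus_x\mathcal H$. Let $W:\mathcal K\to\mathcal H$ be the block row with entries $\sqrt{\pi_x\rho_x}$, so that $WW^\dagger=\bar\rho$. On $\mathcal K\oplus\mathcal H$, define
$$
D=\begin{pmatrix}0&W^\dagger\\W&0\end{pmatrix},\qquad F=\Big(\bigoplus_xf(x)\mathbb 1\Big)\oplus A .
$$
Since $\|\Pi_z\sqrt{\pi_x\rho_x}\|_2^2=\Pr[\boldsymbol x=x,\ \boldsymbol z=z]$, we have
$$
\operatorname{Tail}_D(r)=2\Pr\big[|\boldsymbol z-f(\boldsymbol x)|>r\big].
$$

On the other hand, $|D|=\sqrt{W^\dagger W}\oplus\sqrt{\bar\rho}$. The singular value decomposition of $W$ shows that $\sqrt{W^\dagger W}=W^\dagger\bar\rho^{-1/2}W$, and the $(y,x)$ block of this matrix is the one appearing in (2). Hence
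$$
\operatorname{Tail}_{|D|}(R)\ge\Pr\big[|f(\boldsymbol y)-f(\boldsymbol x)|>R\big].
$$
Now apply Theorem 1.2, using $150\cdot2^{1/3}<200$. ∎

## 4 Joint Estimation

We now prove Theorem 1.1.

### 4.1 The upper bound

We first handle a known prior and then apply the minimax theorem, as in [GPSTW26].

Take any ensemble of concentrated states, and let $f_i(x)=\operatorname{tr}(\rho_xA_i)$. Measuring $A_i$ is an estimator for $f_i$, and $\int_0^\infty(2e^{-r^2/2})^{1/3}dr<3$. So Theorem 1.3 gives
$$
\Pr\big[|f_i(\boldsymbol y)-f_i(\boldsymbol x)|>R_0\big]\le(600/R_0)^3\qquad\text{for all }R_0>0. \tag{9}
$$
The same outcome $\boldsymbol y$ serves every $i$, so the ordinary union bound applies. Set $R_0=600(m/\delta)^{1/3}$ and round each $f_i(\boldsymbol y)$ to the nearest integer. With probability at least $1-\delta$, all errors are then at most $R=R_0+1$.

The rounded outputs lie in a finite set that depends only on the observables. The POVMs with this outcome set form a compact convex set, and the success probability is bilinear in the POVM and the prior. By the minimax theorem, for every finite set of concentrated states, some such POVM succeeds with probability at least $1-\delta$ on each state in the set.

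For each state, the POVMs that meet this guarantee form a closed set. By compactness, one POVM meets it for all concentrated states. This proves part 1.

### 4.2 A ring of states that cannot be localized

The lower bound uses states arranged on a cycle, each overlapping only its two neighbors. On a long *path*, a common overlap between neighbors cannot be much more than $\frac12$. A cycle with a sign twist allows slightly more. A measurement that finds the approximate position cannot benefit from the twist, and so it must sometimes make a large error.

Let $L\ge1$ be an integer, and put
$$
N=7L,\qquad\kappa=\frac1{2\cos(\pi/N)},\qquad\omega_q=\frac{(2q+1)\pi}N .
$$
Since $\cos\omega_q\le\cos(\pi/N)$, we may define
$$
\phi_j=\frac1{\sqrt N}\sum_{q=0}^{N-1}\sqrt{1-2\kappa\cos\omega_q}\;e^{ij\omega_q}\,|q\rangle\qquad(j\in\mathbb Z).
$$
Then $\phi_{j+N}=-\phi_j$, so the state $|\phi_j\rangle\langle\phi_j|$ depends only on $j\in\mathbb Z_N$. The sum $\sum_qe^{ik\omega_q}$ vanishes for $0<|k|<N$. Hence
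$$
\langle\phi_j,\phi_{j+k}\rangle=\begin{cases}1&\text{if }k=0,\\-\kappa&\text{if }k=\pm1,\\0&\text{if }2\le|k|\le N-2.\end{cases} \tag{10}
$$

For cycles of odd length these are, up to signs, Lovász's umbrella vectors [Lov79]. The underlying obstruction is related to the fact that a positive semidefinite matrix supported on a cycle need not be a sum of such matrices supported on edges [AHMR88].

Write $\operatorname{dist}$ for distance on the cycle $\mathbb Z_N$. We work in the span of the $\phi_j$. Any single Lipschitz function on the cycle is easy to estimate.

**Lemma 4.1.** *Suppose $f:\mathbb Z_N\to\mathbb R$ satisfies $|f(j+1)-f(j)|\le1$ for all $j$. Then there is an observable whose outcome on $\phi_j$ always lies in $[f(j)-1,f(j)]$.*

*Proof.* Let $V_t=\operatorname{span}\{\phi_j:f(j)\le t\}$. Take the observable whose spectral subspace for $(-\infty,t]$ is $V_t$. We have $\phi_j\in V_{f(j)}$. By (10), $\phi_j\perp V_t$ whenever $t<f(j)-1$. ∎

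The position itself cannot be estimated so well.

**Lemma 4.2.** *Let $\boldsymbol j\in\mathbb Z_N$ be uniform, and let $\boldsymbol c\in\mathbb Z_N$ be the outcome of any measurement on $\phi_{\boldsymbol j}$. Then*
$$
\Pr[\operatorname{dist}(\boldsymbol c,\boldsymbol j)>L]\ge\frac1{40000\,L^3}.
$$

*Proof.* We may assume that the measurement is projective, with projectors $\Pi_c$. Let $\gamma_j$ be its failure probability on $\phi_j$, and let $\gamma$ be the average of the $\gamma_j$.

Let $w(j)=\max\{0,1-|j|/L\}$. The translates of $w$ by multiples of $L$ sum to $1$, and $\sum_jw(j)=L$. For $a\in\mathbb Z$, define
$$
u_a=\sum_{j\in\mathbb Z}w(j-aL)\,\phi_j,\qquad v_a=\sum_{c:\ \operatorname{dist}(c,aL)<2L}\Pi_cu_a .
$$
Note that $u_{a+7}=-u_a$ and $v_{a+7}=-v_a$. We compare
$$
S=\sum_{a=0}^6\ \sum_{b=a-3}^{a+3}\langle u_a,u_b\rangle\qquad\text{and}\qquad S'=\sum_{a=0}^6\ \sum_{b=a-3}^{a+3}\langle v_a,v_b\rangle .
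$$

*$S$ is negative.* In $\sum_{b=a-3}^{a+3}u_b$, the coefficient of $\phi_{j'}$ is $1$ when $|j'-aL|\le3L$ and is $0$ when $|j'-aL|\ge4L$. So by (10), each $\phi_j$ with $|j-aL|<L$ has inner product $1-2\kappa$ with this sum. Using $1/\cos x\ge1+x^2/2$,
$$
S=N(1-2\kappa)\le-\frac{\pi^2}{2N}.
$$

*$S'$ is nonnegative.* Fix an integer representative of $c$, and let $I_c=\{a\in\mathbb Z:|c-aL|<2L\}$. This set consists of at most four consecutive integers. We have $\Pi_cv_a=\Pi_cu_a$ if $a\in I_c+7\mathbb Z$, and $\Pi_cv_a=0$ otherwise.

For $a\in I_c$, the members of $I_c+7\mathbb Z$ within distance $3$ of $a$ are exactly the members of $I_c$. Also, $\langle v_a,\Pi_cv_b\rangle$ is unchanged when $a$ and $b$ are both shifted by $7$. Inserting $\mathbb 1=\sum_c\Pi_c$ therefore gives
$$
S'=\sum_c\Big\|\Pi_c\sum_{a\in I_c}u_a\Big\|^2\ge0 .
$$

*$S$ and $S'$ are close.* By (10), and since $\frac12\le\kappa\le1$,
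$$
\|v_a\|^2\le\|u_a\|^2=\kappa\sum_j\big(w(j+1)-w(j)\big)^2-(2\kappa-1)\sum_jw(j)^2\le\frac2L .
$$
If $|j-aL|<L$, then every outcome $c$ with $\operatorname{dist}(c,aL)\ge2L$ is a failure on $\phi_j$. Hence $\|u_a-v_a\|\le\sum_jw(j-aL)\sqrt{\gamma_j}$, and
$$
\sum_{a=0}^6\|u_a-v_a\|\le\sum_{j\in\mathbb Z_N}\sqrt{\gamma_j}\le N\sqrt\gamma .
$$
Each residue modulo $7$ occurs seven times as $a$ and seven times as $b$ in the double sums. Thus $|S-S'|\le14\sqrt{2/L}\cdot N\sqrt\gamma$.

Combining the three estimates gives $\pi^2/(2N)\le14N\sqrt{2\gamma/L}$. So
$$
\gamma\ge\frac{\pi^4L}{1568\,N^4}\ge\frac1{40000\,L^3}.\qquad∎
$$

Now embed the cycle in the plane by
$$
f_1(j)=\frac N{2\pi}\cos\frac{2\pi j}N,\qquad f_2(j)=\frac N{2\pi}\sin\frac{2\pi j}N. \tag{11}
$$
Lemma 4.1 applies to each coordinate. Given $z\in\mathbb R^2$, let $c(z)$ be any $c\in\mathbb Z_N$ with $\max_i|z_i-f_i(c)|\le L/5$, and choose $c(z)$ arbitrarily if there is no such $c$.

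Suppose $\max_i|z_i-f_i(j)|\le L/5$. Then the chord joining $j$ and $c(z)$ has length at most $2\sqrt2L/5$. A chord is at least $2/\pi$ times as long as the shorter arc it cuts off, and $\sqrt2\,\pi<5$. Therefore
$$
\max_i|z_i-f_i(j)|\le L/5\quad\Longrightarrow\quad\operatorname{dist}(c(z),j)\le L. \tag{12}
$$

### 4.3 The lower bound

Let $L=\lceil5(R+1)\rceil$ and $M=\lfloor m/2\rfloor$. The unknown state is $\phi_{\boldsymbol j_1}\otimes\cdots\otimes\phi_{\boldsymbol j_M}$, with independent uniform labels.

On each tensor factor, take the two observables that Lemma 4.1 provides for the functions (11). If $m$ is odd, add the zero observable. Each outcome is confined to an interval of length $1$, so it is always within $1$ of its mean. In particular the state is concentrated.

Estimates of all the means to within $R$ give every $f_i(\boldsymbol j_t)$ to within $R+1\le L/5$. By (12), they then locate every $\boldsymbol j_t$ to within distance $L$. It remains to bound the probability of doing this.

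Let
$$
S_c=\frac1N\sum_{j:\ \operatorname{dist}(c,j)\le L}|\phi_j\rangle\langle\phi_j| .
$$
By Lemma 4.2 and (3), there is a matrix $Y$ with $Y\ge S_c$ for all $c$ and $\operatorname{tr}Y\le1-1/(40000L^3)$. Since each $S_c\ge0$, we have $Y^{\otimes M}\ge S_{c_1}\otimes\cdots\otimes S_{c_M}$ for all $c_1,\dots,c_M$. By (3) again, any measurement on the $M$ factors locates all the labels with probability at most
$$
(\operatorname{tr}Y)^M\le\exp\Big(-\frac M{40000L^3}\Big)=\exp(-\Omega(m/R^3)).
$$
This completes the proof of Theorem 1.1. ∎

## 5 Higher moments and independent copies

### 5.1 Higher moments

*Proof of Theorem 1.4.* Part 1 follows from Theorem 1.3 by Hardy's inequality. Let $g(r)=\Pr[|\boldsymbol z-f(\boldsymbol x)|>r]^{1/3}$, and let $\|\cdot\|_*$ be the $L^3$ norm for the measure $pR^{p-1}dR$ on $(0,\infty)$. Then $\|g\|_*^3=\mathbf E|\boldsymbol z-f(\boldsymbol x)|^p$. Theorem 1.3 says that
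$$
\Pr\big[|f(\boldsymbol y)-f(\boldsymbol x)|>R\big]^{1/3}\le200\int_0^1g(vR)\,dv .
$$
The function $R\mapsto g(vR)$ has norm $v^{-p/3}\|g\|_*$. By Minkowski's inequality,
$$
\big(\mathbf E|f(\boldsymbol y)-f(\boldsymbol x)|^p\big)^{1/3}\le200\,\|g\|_*\int_0^1v^{-p/3}dv=\frac{600}{3-p}\,\|g\|_* .
$$

For part 2, use the uniform ensemble of Section 4.2 with the parameters (11). Lemma 4.1 supplies the two separate estimators. By (12) and Lemma 4.2, any joint measurement errs by more than $L/5$ in some coordinate with probability at least $1/(40000L^3)$. The sum of the two $p$th moments is therefore at least $(L/5)^p/(40000L^3)$. For $p>3$ this tends to infinity with $L$. ∎

### 5.2 The pretty good measurement on independent copies

**Corollary 5.1.** *Let $\boldsymbol y$ be the outcome of the PGM for an ensemble $(\pi_x,\rho_x^{\otimes n})$. For every observable $O$ with $\|O\|\le1$ and every $\epsilon>0$,*
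$$
\Pr\big[\,|\operatorname{tr}(O\rho_{\boldsymbol y})-\operatorname{tr}(O\rho_{\boldsymbol x})|>\epsilon\,\big]\le\Big(\frac{600}{\epsilon\sqrt n}\Big)^3 .
$$

*Proof.* Let $A=n^{-1/2}\sum_{t=1}^nO^{(t)}$, where $O^{(t)}$ acts on the $t$th copy. By Hoeffding's inequality, every $\rho_x^{\otimes n}$ is concentrated for $A$. Apply (9) with $R_0=\epsilon\sqrt n$. ∎

## A The online Joint Estimation problem

In the online problem the state and the list are fixed in advance, but the algorithm must output $z_t$ before it sees $A_{t+1}$.

**Theorem A.1.** *For $\delta=\frac14$, the optimal accuracy for online Joint Estimation is $\Theta(\sqrt m)$.*

The upper bound uses known ideas: weak measurements as in [Sin25], the compactly supported noise of [COPW26], and an induction in the style of [Gao15, OV22].

*Proof of the upper bound.* Let $\varphi(z)=R^{-1/2}\cos(\pi z/2R)$ on $[-R,R]$, and let $\varphi$ be zero elsewhere. On receiving $A_t$, measure with Kraus operators $\varphi(z-A_t)$, $z\in\mathbb R$, and report the outcome.

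Let $\psi$ purify $\rho$, and let $\mu_t=\operatorname{tr}(\rho A_t)$. The outcomes have joint density $\|\Psi(z)\|^2$, where
$$
\Psi(z)=\varphi(z_m-A_m)\cdots\varphi(z_1-A_1)\,\psi .
$$
The function $\prod_t\varphi(z_t-\mu_t)$ has unit $L^2$ norm and is supported on correct outputs. Integrating $\Psi$ against it and using Cauchy–Schwarz, the success probability is at least $\|C_m\cdots C_1\psi\|^2$. Here
$$
C_t=\chi(A_t-\mu_t),\qquad\chi(a)=\int\varphi(z)\varphi(z-a)\,dz .
$$

We have $0\le\chi\le1$ and $1-\chi(a)\le\frac12a^2\|\varphi'\|_2^2=\pi^2a^2/(8R^2)$. Concentration bounds the variance of $A_t$ by $4$. So $\langle\psi,(\mathbb 1-C_t)\psi\rangle\le5/R^2$.

For any vector $\xi$, write $\psi-C_t\xi=(\mathbb 1-C_t)\psi+C_t(\psi-\xi)$. Convexity of the square, applied in the eigenbasis of $C_t$, gives
$$
\|\psi-C_t\xi\|^2\le\langle\psi,(\mathbb 1-C_t)\psi\rangle+\|\psi-\xi\|^2 .
$$
By induction, $\|\psi-C_m\cdots C_1\psi\|^2\le5m/R^2$. With $R=20\sqrt m$, the success probability exceeds $\frac34$. ∎

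*Proof of the lower bound.* We may assume that $R$ is an integer. Let $M=\lfloor m/2\rfloor$ and $N=(4R+4)^2$. The state consists of $M$ independent factors
$$
\big(|\boldsymbol j_t\rangle+\boldsymbol s_t|\boldsymbol j_t+1\rangle\big)/\sqrt2\ \in\ \mathbb C^{N+1},
$$
with $\boldsymbol j_t\in[N]$ and $\boldsymbol s_t\in\{\pm1\}$ uniform.

The list begins with the position observable $\sum_jj|j\rangle\langle j|$ on each factor. It continues with $2R\,(|\boldsymbol j_t\rangle\langle\boldsymbol j_t+1|+|\boldsymbol j_t+1\rangle\langle\boldsymbol j_t|)$ on each factor, and ends with the zero observable if $m$ is odd. The state is concentrated for this list.

A successful algorithm must first name a box $\mathcal B\subseteq[N]^M$ that contains $\boldsymbol j$ and has at most $2R+1$ points on each side. It then learns $\boldsymbol j$ and must guess $\boldsymbol s$. By letting the algorithm keep its environment, we may describe the first stage by one Kraus operator $K_{\mathcal B}$ per box. Put $g_{\mathcal B}(j)=\|K_{\mathcal B}|j\rangle\|$ for $j\in[N+1]^M$. Then $\sum_{\mathcal B}\|g_{\mathcal B}\|_2^2=(N+1)^M$.

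Fix $\mathcal B$ and $j\in\mathcal B$, and let $(\Lambda_s)$ be the POVM used for the guess. By the triangle inequality and then Minkowski's inequality, the probability, given $\boldsymbol j=j$, of naming $\mathcal B$ and guessing correctly is at most
$$
4^{-M}\sum_s\Big(\sum_{e\in\{0,1\}^M}\big\|\Lambda_s^{1/2}K_{\mathcal B}|j+e\rangle\big\|\Big)^2\le\Big(2^{-M}\sum_eg_{\mathcal B}(j+e)\Big)^2=\big(T^{\otimes M}g_{\mathcal B}\big)(j)^2,
$$
where $(Tg)(j)=\frac12(g(j)+g(j+1))$.

The matrix $TT^\dagger$ is tridiagonal with entries $\frac14,\frac12,\frac14$. Its restriction to at most $2R+1$ consecutive points has norm at most $\cos^2(\pi/(4R+4))\le e^{-\pi^2/N}$. Summing over $j\in\mathcal B$ and over $\mathcal B$, the success probability is at most
$$
\Big(\frac{N+1}N\Big)^Me^{-\pi^2M/N}=\exp(-\Omega(m/R^2)).
$$
Hence $R=\Omega(\sqrt m)$. ∎
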